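\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amssymb,url,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\dx{\mathrm{d}x}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\En}{\mathcal{E}}

\title{Sharp Cram\'{e}r-Rao and Stam Inequalities on the Nonnegative Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nishiyama's Cram\'{e}r-Rao-type bound for the discrete Fisher information $I_d$ of a distribution on the nonnegative integers contains a boundary term which can make it void.
For every such distribution with finite variance $\sigma^2$, we prove $\sigma\sqrt{I_d}\geq\Theta_0(1-I_d/4)$, where $\Theta_0=0.590\ldots$ is the de Gennes constant. Both constants are optimal.
We show that the boundary term changes sign when $\sigma$ is large and the mean is much larger than $\sigma$, and we give a variational formula for the best bound in terms of the mean, the variance and the mass at zero.
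We also answer Nishiyama's question on the discrete Stam inequality: its optimal constant is $3.593\ldots$ instead of $1$.
\end{abstract}

\section{Introduction}
A smooth density $f$ on $\mathbb{R}$ has Fisher information $I(f)\eqdef\int f'(x)^2/f(x)\,\dx$.
If $f$ has variance $\sigma^2$ and differential entropy $h(f)$, the Cram\'{e}r-Rao bound \cite{cramer,rao} and Stam's inequality \cite{stam} read
\begin{align}
\sigma^2I(f)\geq 1,\qquad e^{2h(f)}I(f)\geq 2\pi e. \nonumber
\end{align}
S\'{a}nchez-Moreno, Y\'{a}\~{n}ez and Dehesa \cite{sanchez} discretized $I(f)$ by taking differences of $\sqrt{f}$.
For the resulting quantity $I_d(p)$, where $p$ is a distribution on the nonnegative integers with mean $\mu$, variance $\sigma^2$ and entropy $H(p)$, Nishiyama \cite{nishiyama19} proved
\begin{align}
\label{old_CR}
\biggl(\sigma^2+\frac12-\frac{(\mu+1)^2}{2}p(0)\biggr)I_d(p)&\geq\bigl(1-(\mu+1)p(0)\bigr)^2,\\
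\label{old_Stam}
e^{2H(p)}I_d(p)&>1.
\end{align}
The bound (\ref{old_CR}) says nothing when $(\mu+1)p(0)=1$, so it does not bound $I_d(p)$ in terms of the variance alone.
The best constant in (\ref{old_Stam}) was located between $1$ and $e^2$ in \cite{nishiyama19}, and its improvement was left open.

The closest later result that we know is the tight bound for the Hellinger distance with given means and variances \cite{nishiyama20}.
It can be applied to $p$ and its renormalized shift, but this still gives no positive bound on $\sigma^2I_d(p)$ that is uniform for large $\sigma$ (Section \ref{ex_mixture}).
On the whole of $\mathbb{Z}$, the trade-off between the second moment and $I_d$ is a number-angle uncertainty relation, which Busch, Kiukas and Werner \cite{busch} describe through ground states.
Lizama \cite{lizama} proves exact lattice uncertainty inequalities with zero boundary values, and densities vanishing on the boundary of their support are treated in \cite{bercher,dehesa}.
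In our problem the boundary value $p(0)$ is free.

In this note, we remove the boundary terms from (\ref{old_CR}) and find the optimal constants (Theorem \ref{th_variance}).
We then show that for $1\ll\sigma\ll\mu$ the correct right-hand side is asymptotically $(1+\mu p(0))^2$, so that mass at zero raises the bound (Theorem \ref{th_sign}).
A less explicit bound is tight for all values of $\mu$, $\sigma^2$ and $p(0)$, and therefore contains (\ref{old_CR}) (Theorem \ref{th_exact}).
Finally, we determine the best constant in (\ref{old_Stam}) to three decimals (Theorem \ref{th_stam}), and show that the best constant in the limit $I_d\to0$ is $\pi e/2$ (Proposition \ref{prop_stam}).

\section{Definition}
\subsection{Discrete Fisher information and entropy power}
We use the notation of \cite{nishiyama19}.
Let $\Omega$ be the set of probability mass functions (pmfs) on $\mathbb{N}_0=\{0,1,\ldots\}$, and let $\Omega_2$ consist of those with finite variance.
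A random variable with pmf $p$ is denoted by $Z$, and its mean and variance by $\mu$ and $\sigma^2$.
We write $p_i=p(i)$ and $\phi_i=\sqrt{p_i}$, and $\|\cdot\|$ is the $\ell^2$ or $L^2$ norm.
For a real sequence $\psi$, put $\En(\psi)\eqdef\sum_{i\geq0}(\psi_{i+1}-\psi_i)^2$.
The discrete Fisher information (DFI) is
\begin{align}
\label{def_DFI}
I_d(p)\eqdef4\En(\phi)=4\Bigl(2-p_0-2\sum_{i\geq0}\phi_i\phi_{i+1}\Bigr).
\end{align}
It is positive, convex in $p$ and continuous in total variation.
The entropy power is $N_d(p)\eqdef e^{2H(p)}\in[1,\infty]$, where $H(p)\eqdef-\sum_ip_i\log p_i$.
For a density $f$ on $[0,\infty)$, we put $I(f)\eqdef4\int_0^\infty((\sqrt f)')^2\dx$, with no condition on $f(0)$.

\subsection{The de Gennes constant}
The de Gennes constant is
\begin{align}
\label{def_Theta}
\Theta_0\eqdef\inf\biggl\{\int_0^\infty\bigl(u'(x)^2+(x-\xi)^2u(x)^2\bigr)\dx\ :\ \xi\in\mathbb{R},\ u\in H^1(0,\infty),\ \|u\|=1\biggr\}.
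\end{align}
We need two published facts. The infimum is attained by some $\xi_0$ and a positive function $u_0$ \cite{dauge}, and $0.590<\Theta_0<0.591$ \cite{bonnaillie}.

Dilating $u$ in (\ref{def_Theta}) gives $\lambda^2\|u'\|^2+\lambda^{-2}\|(x-\xi)u\|^2\geq\Theta_0\|u\|^2$ for all $\lambda>0$. Hence, on any half-line and for any $\xi$,
\begin{align}
\label{cont_CR}
4\|u'\|^2\,\|(x-\xi)u\|^2\geq\Theta_0^2\|u\|^4.
\end{align}

\subsection{Admissible polynomials}
Let $P$ be a real polynomial of degree at most $2$. For $n\geq1$, put $C_{n+1,n}\eqdef0$ and
\begin{align}
C_{i,n}\eqdef\frac{1}{P(i)-C_{i+1,n}},\qquad i=n,n-1,\ldots,1. \nonumber
\end{align}
We call $P$ admissible if all these denominators are positive and $C(P)\eqdef\sup_nC_{1,n}$ is finite.
Thus $C(P)$ is the continued fraction $1/(P(1)-1/(P(2)-\cdots))$.

\section{Main Results}
\subsection{Sharp inequalities for the DFI}
\begin{theorem} (Cram\'{e}r-Rao bound without boundary terms)
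\label{th_variance}
Let $p\in\Omega_2$. Then,
\begin{align}
\label{new_CR}
\sigma\sqrt{I_d(p)}\geq\Theta_0\biggl(1-\frac{I_d(p)}{4}\biggr),
\quad\text{that is,}\quad
\biggl(\frac{\sigma+\sqrt{\sigma^2+\Theta_0^2}}{2}\biggr)^2I_d(p)\geq\Theta_0^2,
\end{align}
with equality if and only if $p(0)=1$. We also have
\begin{align}
\label{new_CR_simple}
\Bigl(\sigma^2+\frac16\Bigr)I_d(p)>\Theta_0^2.
\end{align}
Conversely, for every value $\sigma^2>0$, some $p\in\Omega_2$ with this variance satisfies $(\sigma^2-\frac23)I_d(p)<\Theta_0^2$.
\end{theorem}

Thus the infimum of the DFI at variance $\sigma^2$ is $\Theta_0^2\sigma^{-2}+O(\sigma^{-4})$ as $\sigma\to\infty$.
In the first form of (\ref{new_CR}), the converse shows that $\Theta_0$ cannot be increased, and the equality case shows that $\frac14$ cannot be decreased.

\begin{theorem} (Cram\'{e}r-Rao bound for a large mean)
\label{th_sign}
Let $p\in\Omega_2$ and $\tau\eqdef\sqrt{\sigma^2+1/4}$, and suppose $\mu>\tau+1$. Then,
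\begin{align}
\label{sign_CR}
\Bigl(\sigma^2+\frac14\Bigr)I_d(p)\geq\biggl(1-\frac{12\sigma^2}{(\mu-\tau-1)^2}\biggr)\bigl(1+(\mu-\tau)p(0)\bigr)^2.
\end{align}
In particular, if $\sigma\to\infty$, $\mu/\sigma\to\infty$ and $\mu p(0)\to c\in[0,\infty)$ along a sequence of pmfs, then $\liminf\sigma^2I_d(p)\geq(1+c)^2$.
For every $c$, some such sequence satisfies $\sigma^2I_d(p)\to(1+c)^2$.
\end{theorem}

\begin{theorem} (Best bound for given mean, variance and mass at zero)
\label{th_exact}
Let $p\in\Omega_2$ and let $P$ be admissible. Then,
\begin{align}
\label{exact_CR}
I_d(p)\geq4\Bigl(2-E[P(Z)]-\bigl(1+C(P)-P(0)\bigr)p(0)\Bigr).
\end{align}
The right-hand side depends on $p$ only through $\mu$, $\sigma^2$ and $p(0)$.
Its supremum over admissible $P$ equals the infimum of the DFI over all pmfs sharing these three values with $p$.
\end{theorem}

\begin{theorem} (Optimal discrete Stam inequality)
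\label{th_stam}
The minimum $K\eqdef\min_{p\in\Omega}N_d(p)I_d(p)$ exists and is attained by a positive, decreasing, log-concave pmf. It satisfies
\begin{align}
3.593<K<3.594. \nonumber
\end{align}
\end{theorem}

The optimal $\beta$ of \cite[Proposition 1]{nishiyama19} is therefore $1/K=0.278\ldots$, with a non-strict inequality.

\begin{prop} (Stam inequality for small DFI)
\label{prop_stam}
Let $p\in\Omega$. Then,
\begin{align}
\bigl(N_d(p)+1\bigr)I_d(p)>\frac{\pi e}{2}. \nonumber
\end{align}
The constant $\pi e/2=4.269\ldots$ cannot be increased, even if $1$ is replaced by a larger number.
\end{prop}

\subsection{Proofs of main results}
We begin with two elementary lemmas. The second is an instance of the data processing inequality for the Hellinger distance.

\begin{lemma}
\label{lem_max}
If $p\in\Omega$ and $m=\max_ip_i$, then $\sqrt{\En(\phi)}\geq1-\sqrt{1-m}$.
\end{lemma}
\begin{proof}
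Let $p_k=m$ and $T=\sum_{i\geq k}p_i\leq1$.
The triangle inequality for $(\phi_i)_{i\geq k}$ and $(\phi_{i+1})_{i\geq k}$ gives $\sqrt{\En(\phi)}\geq\sqrt T-\sqrt{T-m}$, which decreases in $T$.
\end{proof}

\begin{lemma}
\label{lem_round}
If $X$ has a density $f$ with $\sqrt f\in H^1(0,\infty)$ and $p$ is the pmf of $\lfloor X\rfloor$, then $I_d(p)\leq I(f)$.
\end{lemma}
\begin{proof}
Put $u=\sqrt f$, so that $\phi_i$ is the norm of $u$ in $L^2(i,i+1)$.
The triangle inequality on each interval gives $\En(\phi)\leq\|u(\cdot+1)-u\|^2=\|\int_0^1u'(\cdot+y)\,\mathrm{d}y\|^2\leq\|u'\|^2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th_variance}}\\
\emph{Step 1: interpolation.}
Write $\En=\En(\phi)$.
Let $u$ be the function on $[-\frac12,\infty)$ which equals $\phi_0$ on $[-\frac12,0]$, equals $\phi_i$ at $i\in\mathbb{N}_0$, and is affine on each $[i,i+1]$. Put
\begin{align}
s_i=\frac{\phi_i+\phi_{i+1}}{2},\qquad d_i=\phi_{i+1}-\phi_i,\qquad x_i=i+\frac12-\mu. \nonumber
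\end{align}
Since $s_i^2+d_i^2/4=(p_i+p_{i+1})/2$ and $2s_id_i=p_{i+1}-p_i$, we have
\begin{align}
\label{sums}
\sum_{i\geq0}s_i^2=1-\frac{p_0}{2}-\frac{\En}{4},\qquad
2\sum_{i\geq0}x_is_id_i=\Bigl(\mu+\frac12\Bigr)p_0-1,
\end{align}
the latter by summation by parts. Consequently,
\begin{align}
\|u'\|^2=\En,\qquad\|u\|^2=\frac{p_0}{2}+\sum_{i\geq0}\Bigl(s_i^2+\frac{d_i^2}{12}\Bigr)=1-\frac{\En}{6}. \nonumber
\end{align}
Expanding $(x_i+y)^2(s_i+d_iy)^2$ for $|y|\leq\frac12$ gives
\begin{align}
\int_i^{i+1}(x-\mu)^2u^2\dx=\frac{(i-\mu)^2p_i+(i+1-\mu)^2p_{i+1}}{2}-\frac{x_i^2d_i^2+4x_is_id_i+s_i^2}{6}-\frac{d_i^2}{20}. \nonumber
\end{align}
The first terms on the right sum to $\sigma^2-\mu^2p_0/2$.
The second numerator is at least $3x_is_id_i+\frac34s_i^2$, since the difference is $(x_id_i+s_i/2)^2$.
The integral over $[-\frac12,0]$ is $p_0(\frac{\mu^2}{2}+\frac{\mu}{4}+\frac1{24})$.
When we add these contributions and use (\ref{sums}), the terms $\mu^2p_0$ and $\mu p_0$ cancel, and
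\begin{align}
\|(x-\mu)u\|^2\leq\sigma^2+\frac18-\frac{p_0}{48}-\frac{3\En}{160}. \nonumber
\end{align}
Now (\ref{cont_CR}) yields
\begin{align}
\label{transfer}
4\En\Bigl(\sigma^2+\frac18-\frac{3\En}{160}\Bigr)\geq\Theta_0^2\Bigl(1-\frac{\En}{6}\Bigr)^2.
\end{align}
The right-hand side is at least $\Theta_0^2(1-\En/3)$, and $\frac18+\frac{\Theta_0^2}{12}<\frac16$. This proves (\ref{new_CR_simple}).

\emph{Step 2: proof of (\ref{new_CR}).}
The two forms are equivalent by solving a quadratic inequality in $\sqrt{I_d(p)}$, so we prove $2\sigma\sqrt{\En}\geq\Theta_0(1-\En)$.

If $\En\geq1$, this is clear, and equality means $\En=1$ and $\sigma=0$.
The point mass at $0$ has $\En=1$, and every other point mass has $\En=2$.

If $\En\leq0.3$, then (\ref{transfer}) and $\Theta_0^2>0.348$ give
\begin{align}
4\sigma^2\En-\Theta_0^2(1-\En)^2\geq\En\biggl[0.348\Bigl(\frac53-\frac{35}{36}\En\Bigr)-\frac12+\frac{3}{40}\En\biggr]>0, \nonumber
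\end{align}
because the bracket decreases in $\En$ and equals $0.001$ at $\En=0.3$.

If $0.3<\En<1$, put $r=1-\sqrt{\En}\in(0,0.46)$. Lemma \ref{lem_max} gives $m=\max_ip_i\leq1-r^2$.
For an independent copy $Z'$ of $Z$, we have $2\sigma^2=E[(Z-Z')^2]\geq1-\sum_ip_i^2$.
Hence $\sigma^2\geq\frac14$ if $m\leq\frac12$, and $\sigma^2\geq m(1-m)$ if $m>\frac12$.
In both cases $\sigma^2\geq r^2(1-r^2)$, so
\begin{align}
\frac{2\sigma\sqrt{\En}}{1-\En}\geq\frac{2(1-r)\sqrt{1-r^2}}{2-r}>0.62>\Theta_0. \nonumber
\end{align}
Here we evaluated the middle expression, which decreases in $r$, at $r=0.46$.

\emph{Step 3: the converse.}
Let $X_0$ have density $u_0^2$. For $\lambda>0$, let $X=\lambda X_0$ have density $f$, mean $\nu$ and variance $v$.
The product $vI(f)$ does not depend on $\lambda$, and
\begin{align}
vI(f)\leq4\|(x-\xi_0)u_0\|^2\|u_0'\|^2\leq\Theta_0^2. \nonumber
\end{align}
Let $Z=\lfloor X\rfloor$ and $\{x\}=x-\lfloor x\rfloor$.
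The function $\{x\}-\frac12$ has the primitive $\frac12\{x\}(\{x\}-1)$, which vanishes at the integers and has modulus at most $\frac18$.
Integration by parts and the Cauchy-Schwarz inequality give
\begin{align}
\Bigl|E\Bigl[(X-\nu)\Bigl(\{X\}-\frac12\Bigr)\Bigr]\Bigr|\leq\frac18\int_0^\infty|f+(x-\nu)f'|\,\dx\leq\frac{1+\Theta_0}{8}. \nonumber
\end{align}
Therefore $\sigma^2\leq E[(Z+\frac12-\nu)^2]\leq v+\frac{1+\Theta_0}{4}+\frac14<v+\frac23$.
By Lemma \ref{lem_round}, $(\sigma^2-\frac23)I_d(p)<vI(f)\leq\Theta_0^2$.
By dominated convergence, $\sigma^2$ is continuous in $\lambda$. It tends to $0$ as $\lambda\to0$ and to $\infty$ as $\lambda\to\infty$, so it takes every positive value. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th_sign}}\\
We separate the mass near zero from the rest by IMS localization \cite[Section 3.1]{cycon}, a lattice form of which is also used in \cite{lizama}.
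Put $\varepsilon=\sigma^2/(\mu-\tau-1)^2$. We may assume $\varepsilon<\frac1{12}$.
Chebyshev's inequality gives $\Pr(Z<\tau+1)\leq\varepsilon$. Let
\begin{align}
\eta_i=\frac{\pi}{2}\min\Bigl\{\frac{i}{\tau},1\Bigr\},\qquad a_i=\phi_i\cos\eta_i,\qquad b_i=\phi_i\sin\eta_i. \nonumber
\end{align}
The increment $\eta_{i+1}-\eta_i$ lies in $[0,\pi/(2\tau)]$ and vanishes for $i\geq\tau$. Hence,
\begin{align}
\label{IMS}
\En(a)+\En(b)=\En(\phi)+2\sum_{i<\tau}\phi_i\phi_{i+1}\bigl(1-\cos(\eta_{i+1}-\eta_i)\bigr)\leq\En(\phi)+\frac{\pi^2\varepsilon}{4\tau^2}.
\end{align}
Put $v_a=\sum_i(i-\mu)^2a_i^2$ and $v_b=\sum_i((i-\mu)^2+\frac14)b_i^2$, so that $v_a+v_b\leq\tau^2$.

We have $p_0=\sum_i(a_i^2-a_{i+1}^2)\leq2\|a\|\sqrt{\En(a)}$.
Since $a_i=0$ for $i\geq\tau$, we also have $v_a\geq(\mu-\tau)^2\|a\|^2$. Thus,
\begin{align}
\label{inner}
(\mu-\tau)p_0\leq2\sqrt{v_a\En(a)}.
\end{align}
Let $x_i=i+\frac12-\mu$ again. Since $b_0=0$, we have
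\begin{align}
\|b\|^2=\sum_ix_i(b_i^2-b_{i+1}^2),\qquad\sum_ix_i^2(b_i+b_{i+1})^2\leq2\sum_ix_i^2(b_i^2+b_{i+1}^2)=4v_b. \nonumber
\end{align}
The Cauchy-Schwarz argument of \cite{nishiyama19} then gives
\begin{align}
\label{outer}
1-\varepsilon\leq\|b\|^2\leq2\sqrt{v_b\En(b)}.
\end{align}
Put $W=1+(\mu-\tau)p_0\geq1$. Adding (\ref{inner}) and (\ref{outer}), and using the Cauchy-Schwarz inequality and (\ref{IMS}), we get
\begin{align}
(W-\varepsilon)^2\leq4(v_a+v_b)\bigl(\En(a)+\En(b)\bigr)\leq\tau^2I_d(p)+\pi^2\varepsilon. \nonumber
\end{align}
Hence $\tau^2I_d(p)\geq W^2(1-(2+\pi^2)\varepsilon)$, which proves (\ref{sign_CR}) and the lower limit.

For sharpness, let $Y$ be normal with mean $n^3$ and variance $n^4$, and let $p'$ be the pmf of $\lfloor|Y|\rfloor$.
Folding a density does not increase its Fisher information, because $(f_1'+f_2')^2/(f_1+f_2)\leq f_1'^2/f_1+f_2'^2/f_2$.
So Lemma \ref{lem_round} gives $I_d(p')\leq n^{-4}$.
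Let $p''(i)=\frac1n(1-\frac1n)^i$, for which $I_d(p'')=4(1-\sqrt{1-1/n})^2\sim n^{-2}$. As $n\to\infty$, the mixture
\begin{align}
\label{mixture}
p=(1-cn^{-2})p'+cn^{-2}p''
\end{align}
has $\mu\sim n^3$, $\sigma^2\sim(1+c)n^4$ and $n^3p(0)\to c$.
By convexity, $I_d(p)\leq(1+c+o(1))n^{-4}$, which matches the lower limit. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th_exact}}\\
Completing squares gives
\begin{align}
\label{squares}
C_{1,n}\phi_0^2+\sum_{i=1}^nP(i)\phi_i^2-2\sum_{i=1}^n\phi_{i-1}\phi_i=\sum_{i=1}^n\frac{(\phi_i-C_{i,n}\phi_{i-1})^2}{C_{i,n}}\geq0.
\end{align}
Letting $n\to\infty$ and using (\ref{def_DFI}) proves (\ref{exact_CR}).

For tightness we use convex duality, as in the ground state method of \cite{busch}. On $\mathbb{R}^3$, define
\begin{align}
V(z_0,z_1,z_2)=\inf\Bigl\{\En(\sqrt q):q\in\Omega,\ q_0=z_0,\ \sum_iiq_i=z_1,\ \sum_ii^2q_i\leq z_2\Bigr\}, \nonumber
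\end{align}
with $\inf\emptyset=\infty$. This function is convex.
A sequence of pmfs with bounded second moments has a subsequence converging in total variation. Along it the means converge, and Fatou's lemma applies to the second moments.
Hence $V$ is lower semicontinuous, and the infimum is attained when it is finite.
It follows that $V$ is the supremum of its affine minorants \cite[Theorem 12.1]{rockafellar}.

Let $z^*=(p_0,\mu,\sigma^2+\mu^2)$ and $\varepsilon>0$.
Choose an affine function $\ell\leq V-\varepsilon$ with $\ell(z^*)\geq V(z^*)-2\varepsilon$, and write
\begin{align}
\ell(z)=2-c_0-c_1z_1-c_2z_2-(1+\kappa-c_0)z_0,\qquad P(i)=c_0+c_1i+c_2i^2. \nonumber
\end{align}
For a finitely supported unit vector $\psi\geq0$, the inequality $\ell\leq V-\varepsilon$ applied to the pmf $\psi^2$ gives
\begin{align}
\kappa\psi_0^2+\sum_{i\geq1}P(i)\psi_i^2-2\sum_{i\geq1}\psi_{i-1}\psi_i\geq\varepsilon. \nonumber
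\end{align}
Changing signs of coordinates cannot decrease this form, so it is positive definite in $\psi_0,\ldots,\psi_n$ for every $n$.
Eliminating $\psi_n,\ldots,\psi_0$ in turn, as in (\ref{squares}), produces the pivots $P(i)-C_{i+1,n}$ and finally $\kappa-C_{1,n}$, all of which must be positive.
Thus $P$ is admissible and $C(P)\leq\kappa$. The right-hand side of (\ref{exact_CR}) is then at least $4\ell(z^*)\geq4V(z^*)-8\varepsilon$.

It remains to approach $V(z^*)$ by pmfs with exactly the prescribed second moment.
Let $q$ attain $V(z^*)$, and suppose its second moment falls short by $\Delta>0$.
Then $q_k>0$ for some $k\geq2$, since otherwise $\mu=1-p_0$, which forces $p=q$.
For large $n$, take mass $\Delta/((k-1)(n-k))$ from $k$ and split it between $1$ and $n$ so as to preserve the mean.
This keeps $q_0$ and raises the second moment by $\Delta$. The change in the DFI tends to $0$ as $n\to\infty$. \qed

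\medskip
For the Stam inequalities we study the Euler-Lagrange equation of a minimizer, an approach to logarithmic Sobolev inequalities used by Rothaus \cite{rothaus}. For $t>0$, put
\begin{align}
M(t)\eqdef\inf_{p\in\Omega}\bigl(t\En(\phi)+H(p)\bigr),\qquad G(t)\eqdef2M(t)-1-\log(2t). \nonumber
\end{align}
The function $2t\En-1-\log(2t)$ has minimum $\log\En$ at $t=1/(2\En)$. Therefore,
\begin{align}
\label{legendre}
N_d(p)I_d(p)\geq4e^{G(2/I_d(p))},\qquad\inf_{p\in\Omega}N_d(p)I_d(p)=4\inf_{t>0}e^{G(t)}.
\end{align}
Let $\chi(x)\eqdef2x-1-\log(2x)$. This function is convex and nonnegative, and it increases for $x\geq\frac12$.

\begin{lemma}
\label{lem_EL}
For each $t>0$, $M(t)$ is attained by a positive, decreasing, log-concave pmf $p$.
Put $\rho=\phi_1/\phi_0$, $\alpha=-\log\rho$ and $\theta=t(1-\rho)$. Then $0<\theta<1$ and
\begin{align}
\label{G_formula}
G(t)=\chi(\theta)+\log(1-\rho)-2\log p_0.
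\end{align}
(a) If $\alpha\leq1$ and $y=\alpha/(6-2\alpha)$, then
\begin{align}
\label{G_wide}
G(t)\geq2e^{-y}-1+y+\log\frac{\pi}{8}+\log\Bigl(1+\frac{\alpha^2}{25}\Bigr)\geq\log\frac{\pi e}{8}-\frac{\alpha}{4}.
\end{align}
(b) If $\alpha\geq1$, then
\begin{align}
\theta\geq g(\rho)\eqdef2\rho\log\frac1\rho+\frac89\rho^3\log\frac{9}{4\rho},\qquad
\frac1{p_0}\geq S(\rho)\eqdef1+\rho^2+\frac{16}{81}\rho^4. \nonumber
\end{align}
\end{lemma}
\begin{proof}
\emph{Existence.}
Let $\phi^*$ be the nonincreasing rearrangement of $\phi$.
If $\phi_k^*>\phi_{k+1}^*$ and $i$ is the last index with $\phi_i\geq\phi_k^*$, then $[\phi_{k+1}^*,\phi_k^*]\subset[\phi_{i+1},\phi_i]$.
The intervals on the left have disjoint interiors, so $\En(\phi^*)\leq\En(\phi)$.
We may thus take a minimizing sequence of nonincreasing pmfs.
They satisfy $p_i\leq1/(i+1)$, and hence $E[\log(Z+1)]\leq H(p)$.
So the sequence is tight, and Fatou's lemma gives a nonincreasing minimizer.

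If $\phi_k>0=\phi_{k+1}$, replacing $\phi_{k+1}$ by a small $\varepsilon>0$ and normalizing changes the functional by $-2t\phi_k\varepsilon+O(\varepsilon^2\log\frac1\varepsilon)<0$. Hence the minimizer is positive.

\emph{The Euler-Lagrange equation.}
Put $\phi_{-1}=\phi_0$, $\rho_i=\phi_{i+1}/\phi_i$ and $w_i=-\log\rho_i\geq0$, so that $w_{-1}=0$ and $w_0=\alpha$.
Varying one coordinate and normalizing gives
\begin{align}
\label{EL}
t\bigl(2-\rho_i-\rho_{i-1}^{-1}\bigr)=\log p_i+M(t),\qquad i\geq0.
\end{align}
Subtract (\ref{EL}) for $i+1$ from (\ref{EL}) for $i$, and multiply by $\phi_i\phi_{i+1}$.
With $T_i=p_i-\phi_{i-1}\phi_{i+1}$, the result is $t(T_i-T_{i+1})=2w_i\phi_i\phi_{i+1}$. Since $T_i\to0$,
\begin{align}
\label{theta_sum}
\theta_i\eqdef t\Bigl(1-\frac{\rho_i}{\rho_{i-1}}\Bigr)=\frac{tT_i}{p_i}=\frac{1}{p_i}\sum_{j\geq i}2w_j\phi_j\phi_{j+1}>0.
\end{align}
Thus $w_i$ is strictly increasing, and $p$ is decreasing and log-concave.
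The case $i=0$ of (\ref{EL}) reads $M(t)=\theta-\log p_0$. Together with $t=\theta/(1-\rho)$, it gives (\ref{G_formula}).

Since $p_j-p_{j+1}=2\phi_j\phi_{j+1}\sinh w_j$, we can rewrite (\ref{theta_sum}) as
\begin{align}
\label{theta_avg}
\theta_i=\sum_{j\geq i}\frac{w_j}{\sinh w_j}\cdot\frac{p_j-p_{j+1}}{p_i}.
\end{align}
These are weighted averages over the tails of a decreasing sequence. Hence $\theta_{i+1}\leq\theta_i\leq w_i/\sinh w_i<1$, where $\theta_0=\theta$.
The inequality $\theta_i\leq\theta_0$ means $\rho_i/\rho_{i-1}\geq\rho$, so
\begin{align}
\label{gauss}
0<w_i-w_{i-1}\leq\alpha,\qquad e^{-\alpha i(i+1)}\leq\frac{p_i}{p_0}\leq e^{-2\alpha i}.
\end{align}

\emph{Proof of (a).}
Write $\langle\cdot\rangle$ for the average over $j\geq0$ with weights $(p_j-p_{j+1})/p_0$.
By (\ref{gauss}), $\langle w^2\rangle$ is finite, and summation by parts gives
\begin{align}
\langle w^2\rangle=\sum_{j\geq0}(w_j^2-w_{j-1}^2)\frac{p_j}{p_0}\leq\alpha\sum_{j\geq0}w_j\frac{p_j+p_{j+1}}{p_0}=\alpha\langle w\coth w\rangle\leq\alpha\Bigl(1+\frac{\langle w^2\rangle}{3}\Bigr). \nonumber
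\end{align}
Hence $\langle w^2\rangle\leq6y$.
From (\ref{theta_avg}), the bound $w/\sinh w\geq e^{-w^2/6}$ and Jensen's inequality, we obtain $\theta\geq e^{-y}>\frac12$.
Next, (\ref{gauss}) and the Poisson summation formula give
\begin{align}
\frac1{p_0}\geq\sum_{i\geq0}e^{-\alpha i(i+1)}=\frac{e^{\alpha/4}}{2}\sqrt{\frac{\pi}{\alpha}}\sum_{k\in\mathbb{Z}}(-1)^ke^{-\pi^2k^2/\alpha}\geq\frac{e^{\alpha/4}}{2}\sqrt{\frac{\pi}{\alpha}}\bigl(1-2e^{-\pi^2/\alpha}\bigr). \nonumber
\end{align}
For $\alpha\leq1$ we have $4e^{-\pi^2/\alpha}\leq4e^{-\pi^2}\alpha^2<\alpha^2/1000$. Therefore,
\begin{align}
\frac{1-\rho}{p_0^2}\geq\frac{\pi}{4}\cdot\frac{\sinh(\alpha/2)}{\alpha/2}\Bigl(1-\frac{\alpha^2}{1000}\Bigr)\geq\frac{\pi}{4}\Bigl(1+\frac{\alpha^2}{25}\Bigr). \nonumber
\end{align}
Substitution into (\ref{G_formula}) gives the first inequality in (\ref{G_wide}). The second follows from $e^{-y}\geq1-y$ and $y\leq\alpha/4$.

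\emph{Proof of (b).}
We claim that $\rho_1>\frac49\rho$. Suppose not, and put $\gamma=\alpha+\log\frac94$.
Then $\theta_1\leq\gamma/\sinh\gamma$, while $\theta\geq2\alpha\rho$ by (\ref{theta_sum}).
Inserting these bounds in $\frac59\leq1-\rho_1/\rho=(1-\rho)\theta_1/\theta$ yields
\begin{align}
\label{contra}
\frac54\Bigl(1-\frac{16}{81}\rho^2\Bigr)\leq1-\rho+\frac{1-\rho}{\alpha}\log\frac94.
\end{align}
The function $(1-\rho)/\alpha=\int_0^1\rho^x\dx$ is concave in $\rho$, and its tangent at $e^{-2}$ is $\frac{1+e^{-2}}{4}+\frac{e^2-3}{4}\rho<0.29+1.1\rho$.
As $\log\frac94<0.811$, the right-hand side of (\ref{contra}) is less than $1.24-0.1\rho$.
The left-hand side exceeds $1.25-0.1\rho$ for $\rho\leq1/e$. This contradiction proves the claim.

Now $\frac49\rho<\rho_1<1/e$, and $x\log(1/x)$ increases on $(0,1/e]$.
The first two terms of the series in (\ref{theta_sum}) for $i=0$ give $\theta\geq g(\rho)$, and $1/p_0\geq1+\rho^2+\rho^2\rho_1^2\geq S(\rho)$.
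\end{proof}

\noindent\textbf{Proof of Theorem \ref{th_stam}}\\
For $\phi$ proportional to $(1000,157,11,0,0,\ldots)$, we have $I_d(p)=2.85756\ldots$ and $H(p)=0.11460\ldots$, so $N_d(p)I_d(p)<3.594$.

Since $4e^{-0.1073}>3.593$, the lower bound follows from (\ref{legendre}) once we show $G(t)>-0.1073$ for all $t$.
We distinguish four ranges of the number $\rho$ in Lemma \ref{lem_EL}. We use the function
\begin{align}
B(\rho)=\log(1-\rho)+2\log(1+\rho^2). \nonumber
\end{align}
It is decreasing, since $4\rho(1-\rho)<1+\rho^2$.
It is convex on $(0,1/e]$, since $B''=4(1-\rho^2)(1+\rho^2)^{-2}-(1-\rho)^{-2}$ decreases and is positive at $1/e$.

\emph{Case 1: $\rho\geq1/e$.}
The function $2e^{-y}+y$ decreases on $[0,\frac14]$.
If $\alpha\leq0.8$, then $y\leq\frac2{11}$, and (\ref{G_wide}) gives $G(t)>-0.086$.
If $0.8\leq\alpha\leq1$, then $y\leq\frac14$ and $\alpha^2/25\geq0.0256$, and (\ref{G_wide}) gives $G(t)>-0.102$.

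\emph{Case 2: $\rho\leq0.13$.}
By (\ref{G_formula}) and $\chi\geq0$, we have $G(t)\geq B(\rho)\geq B(0.13)>-0.106$.

For the remaining range $0.13\leq\rho\leq1/e$, put $\gamma=\log\frac{9}{4\rho}\in(1.8,2.9)$. Then,
\begin{align}
g'=2(\alpha-1)+\frac89\rho^2(3\gamma-1)>0,\qquad g''=-\frac2\rho+\frac89\rho(6\gamma-5)\in\Bigl(-\frac2\rho,0\Bigr). \nonumber
\end{align}
Since $g(0.13)>\frac12$, Lemma \ref{lem_EL}(b) gives
\begin{align}
G(t)\geq F(\rho)\eqdef\chi(g(\rho))+\log(1-\rho)+2\log S(\rho). \nonumber
\end{align}

\emph{Case 3: $0.2\leq\rho\leq1/e$.}
The tangents of $\chi$ at $\frac23$ and of $B$ at $\frac14$ give
\begin{align}
F(\rho)\geq\frac{g(\rho)}{2}-\log\frac43+B\Bigl(\frac14\Bigr)-\frac{20}{51}\Bigl(\rho-\frac14\Bigr). \nonumber
\end{align}
The right-hand side is concave. It exceeds $-0.105$ at $0.2$ and $-0.093$ at $1/e$, so $F>-0.105$ on this interval.

\emph{Case 4: $0.13\leq\rho\leq0.2$.}
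We have $g(0.2)<\frac23$ and $g'(0.2)>1.4$. So on this interval $g'>1.4$ and $g\leq\frac23-1.4(0.2-\rho)$.
Since $\chi'(x)=2-1/x$ is concave and $\chi''(x)=x^{-2}$,
\begin{align}
0\leq\chi'(g)\leq\frac12-\frac94\cdot1.4\,(0.2-\rho)\leq2.5\rho,\qquad\chi''(g)\geq\frac94. \nonumber
\end{align}
Hence $(\chi\circ g)''\geq\frac94\cdot1.4^2-5=-0.59$.
Also $(\log(1-\rho))''>-1.57$. From $1\leq S\leq1.05$, $0\leq S'\leq0.41$ and $S''\geq2$, we get $(2\log S)''>3.4$.
Thus $F''>1$.
Direct evaluation gives $F(0.157)=-0.10720\ldots$ and $F'(0.157)=0.0016\ldots$, so
\begin{align}
F(\rho)\geq F(0.157)-\frac12F'(0.157)^2>-0.1073. \nonumber
\end{align}

Finally, we show that the minimum is attained.
The function $M$ is concave with $0\leq M(t)\leq t$. So $G$ is continuous, and $G(t)\to\infty$ as $t\to0$.
As $t\to\infty$, we have $1-\rho<1/t\to0$, and (\ref{G_wide}) gives $\liminf G(t)\geq\log(\pi e/8)>0$.
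The infimum of $G$ is negative by the upper bound above, so it is attained at some $t$.
The pmf of Lemma \ref{lem_EL} for this $t$ satisfies $2H(p)+\log\En(\phi)\leq G(t)$, and hence attains $K$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{prop_stam}}\\
If $I_d(p)\geq1$, the inequality follows from $K+1>\pi e/2$.
If $I_d(p)<1$, apply Lemma \ref{lem_EL} with $t=2/I_d(p)$.
From $\theta<1$, we get $\alpha<-\log(1-I_d(p)/2)\leq I_d(p)\log2$.
By (\ref{legendre}) and (\ref{G_wide}),
\begin{align}
N_d(p)I_d(p)\geq\frac{\pi e}{2}\Bigl(1-\frac{\log2}{4}I_d(p)\Bigr)>\frac{\pi e}{2}-I_d(p). \nonumber
\end{align}

For sharpness, let $Z=\lfloor\lambda|Y|\rfloor$ with $Y$ standard normal. Lemma \ref{lem_round} gives $I_d(p)\leq\lambda^{-2}$.
If $U$ is independent of $Z$ and uniform on $[0,1]$, then $Z+U$ has differential entropy $H(p)$ and second moment at most $(\lambda+1)^2$.
The half-normal density maximizes entropy on $[0,\infty)$ for a given second moment, so $N_d(p)\leq\frac{\pi e}{2}(\lambda+1)^2$.
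Hence $\limsup_{\lambda\to\infty}(N_d(p)+c)I_d(p)\leq\pi e/2$ for every constant $c$. \qed

\section{Examples}
We compare the new bounds with the earlier ones on two families.
\subsection{Geometric distribution}
Let $p(i)=(1-r^2)r^{2i}$ with $0<r<1$. Then $I_d(p)=4(1-r)^2$, and $\sigma^2I_d(p)\to1$ as $r\to1$.
\begin{itemize}
\item The bound (\ref{old_CR}) is void, since $(\mu+1)p(0)=1$.
\item Theorem \ref{th_variance} gives $\liminf_{r\to1}\sigma^2I_d(p)\geq\Theta_0^2>0.348$ from the variance alone.
\item Theorem \ref{th_exact} holds with equality for the constant polynomial $P=r+1/r$, which has $C(P)=r$.
\end{itemize}

\subsection{Mixture of a normal and a geometric distribution}
\label{ex_mixture}
Let $p$ be the pmf (\ref{mixture}) with $c=1$. Then $\sigma^2I_d(p)\to4$ as $n\to\infty$.
\begin{itemize}
\item The lower bound on $\sigma^2I_d(p)$ from (\ref{old_CR}) tends to $0$.
\item Put $r=\sqrt{1-p(0)}$ and $q(i)=p(i+1)/r^2$. Then $I_d(p)=4(1-r)^2+8r\mathcal{H}^2(p,q)$, where $\mathcal{H}^2(p,q)=1-\sum_i\sqrt{p_iq_i}$. The means of $p$ and $q$ differ by $\Delta=(1-(\mu+1)p(0))/r^2\to0$. The lower bound on $\mathcal{H}^2(p,q)$ in \cite[Theorem 1]{nishiyama20} is at most $\Delta^2/\sigma^2$. So the resulting bound on $\sigma^2I_d(p)$ is at most $4\sigma^2p(0)^2+8\Delta^2$, which also tends to $0$.
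\item In the limit, Theorem \ref{th_variance} gives $\Theta_0^2$ and Theorem \ref{th_sign} gives the exact value $4$.
\end{itemize}

\section{Conclusion}
For finite-variance distributions on the nonnegative integers, a Cram\'{e}r-Rao bound holds without boundary terms, and its optimal constant is the square of the de Gennes constant.
When the mean and the mass at zero are also known, the best bound is a supremum involving a continued fraction, and it is asymptotic to $(1+\mu p(0))^2/\sigma^2$ along the mixtures (\ref{mixture}).
The optimal constant in the discrete Stam inequality is $3.593\ldots$, and it rises to $\pi e/2$ as the DFI tends to zero.

We have not determined the least number that can replace $\frac16$ in (\ref{new_CR_simple}), nor whether the minimizer in Theorem \ref{th_stam} is unique.

\end{document}
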